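\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\pos}{\mathrm{pos}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Fully Proportional Representation:\\
A Deterministic $9/10$-Approximation for the Borda--Monroe Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of electing a committee of size $K$ under the
Monroe rule, where $K$ divides the number of voters and the objective is
the sum of the voters' satisfactions. For Borda satisfaction, Skowron,
Faliszewski, and Slinko gave a randomized $(0.715-\epsilon)$-approximation
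algorithm and asked for a deterministic algorithm that does better. We
give a deterministic polynomial-time algorithm with ratio $9/10$. The
same ratio holds for every nonnegative, nonincreasing, concave scoring
function. The algorithm rounds a strengthened linear relaxation, and it
does so almost optimally: in some Borda elections no committee attains
$0.906$ of the value of this relaxation. The running time is a polynomial
of very large degree.
\end{abstract}

\section{Introduction}

The Monroe rule~\cite{monroe} selects $K$ out of $m$ candidates and divides
the $n$ voters equally among them. Each voter ranks the candidates, and
her satisfaction depends on the position of her representative in this
ranking. Under the Borda scoring function, position $p$ is worth $m-p$.
The rule chooses the committee and the division that give the largest
total satisfaction. If the groups of voters may have different sizes, one
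obtains the Chamberlin--Courant rule~\cite{cc}.

Both rules are $\mathrm{NP}$-hard to compute~\cite{prz,lb,bsu}, so it is
natural to ask how much of the optimal satisfaction can be secured in
polynomial time. For Borda scores, Skowron, Faliszewski, and
Slinko~\cite{sfs} found a polynomial-time approximation scheme for the
Chamberlin--Courant rule. For the Monroe rule they obtained the ratio
$0.715-\epsilon$, by taking the better of a greedy committee and a random
one.

The difficult elections are those in which $K$ is a constant fraction of
$m$. In such elections the equal division may force many voters to accept
representatives whom they rank low, so the trivial upper bound $n(m-1)$
can be far from the optimum. Skowron et al.\ asked for a sharper upper
bound and for a deterministic algorithm that improves on their ratios. We
supply both.

\subsection{Our Results}

As in~\cite{sfs}, we assume throughout that $K$ divides $n$. Our upper
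bound is the value of a linear program, defined in
Section~\ref{sec:prelim}. We prove the following.
\begin{enumerate}
\item The utilitarian, satisfaction-based Monroe rule with Borda scores
  has a deterministic polynomial-time $9/10$-approximation algorithm
  (Theorem~\ref{thm:main}). The result extends to every nonincreasing
  scoring function that, after normalization, is pointwise at least the
  Borda one. Once $K$ exceeds an absolute constant, the guarantee holds
  even against the value of the linear program.
\item There are Borda elections, with arbitrarily large $K$, whose optimum
  is less than $0.906$ times the value of the linear program
  (Theorem~\ref{thm:gap}). Thus no analysis against this upper bound can
  raise our ratio by $0.006$.
\end{enumerate}

The idea of the algorithm is as follows. If we sample a committee from a
fractional solution, then some voters are claimed by several members and
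others by none. We need not give up on the unclaimed voters. There is
exactly enough spare capacity for them, and we can influence where it
lies. For each voter we design a sampling plan that places the spare
capacity high in her ranking. We then mix these plans, using the
stationary distribution of a Markov chain, so that every voter receives
exactly as much spare capacity as she needs. Finally, we show that a
deterministic procedure either realizes the value of the mixed plan or
finds a constraint that the fractional solution violates.

\subsection{Related Work}

The closest work is that of Skowron et al.~\cite{sfs}, and we know of no
publication that states a better ratio for this problem. A somewhat better
one can be deduced from general results. The Monroe objective is monotone
and submodular~\cite{sfs}, and for $K=cm$ such objectives can be
approximated within essentially $1-(1-c)^{1/c}$. This is implicit in the
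work of Feldman, Naor, and Schwartz~\cite{fns} and explicit in that of
Filmus, Schwartz, and Smal~\cite{fss}. Using this result for $c\ge 1/2$, and
the greedy algorithm of~\cite{sfs} otherwise, gives a randomized
$(3/4-\epsilon)$-approximation. Munagala, Shen, and Wang~\cite{msw} study
the Chamberlin--Courant rule and its generalizations, which have no
capacities. One of their algorithms also rounds a linear program while
keeping part of the committee in reserve.

Several of our tools come from earlier work. The relaxation adds
submodular inequalities of Nemhauser and Wolsey~\cite{nw} to the program of
Potthoff and Brams~\cite{pb}. The analysis of repeated sampling through
such inequalities is due to Calinescu et al.~\cite{ccpv}. Buchbinder, Naor,
and Wajc~\cite{bnw} combine it with a cutting-plane method, as we do; see
also the round-or-cut procedure of Rohwedder and Zenklusen~\cite{rz}. Our
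derandomization uses pessimistic estimators~\cite{raghavan}, discounted over
time as in Feldman's algorithm for sums of submodular and linear
functions~\cite{feldman}. The enumeration of small samples of voters follows
the exhaustive sampling of Arora, Karger, and Karpinski~\cite{akk}. Our
contribution lies in the plans for individual voters, the way they are
mixed, and the proof that a single committee realizes the mixture.

\section{Preliminaries}\label{sec:prelim}

We fix the notation, state the known facts that we use, and define the
relaxation. We write $t^+=\max(t,0)$ and
$\ip{\omega}{x}=\sum_{i,a}\omega_{ia}x_{ia}$. All constants hidden in
$O(\cdot)$ are absolute.

\medskip\noindent\textbf{Preferences.}\quad
Let $N$ be a set of $n$ \emph{agents} (voters) and $A$ a set of $m\ge2$
\emph{alternatives} (candidates). Agent $i$ ranks all the alternatives
strictly and puts $a$ in position $\pos_i(a)\in\{1,\dots,m\}$. A
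nonincreasing scoring function $\alpha\colon\{1,\dots,m\}\to\mathbb N$ with
$\alpha(1)>0$ is \emph{Borda-dominating} if
$\alpha(p)/\alpha(1)\ge (m-p)/(m-1)$ for all $p$. This condition holds for
the Borda function $\alpha(p)=m-p$ and, more generally, whenever $\alpha$
is concave. For a Borda-dominating $\alpha$, the normalized satisfactions
$u_{ia}=\alpha(\pos_i(a))/\alpha(1)$ satisfy
\begin{equation}\label{eq:u}
  0\le 1-u_{ia}\le \pos_i(a)/m .
\end{equation}

\medskip\noindent\textbf{Assignment functions.}\quad
Let $K\le m$ divide $n$, and put $L=n/K$. A \emph{partial assignment} to
$W\subseteq A$ maps some of the agents to members of $W$, with at most $L$
agents per member. Given nonnegative weights $\omega=(\omega_{ia})$, let
$f_\omega(W)$ be the largest weight of a partial assignment to $W$, and let
$f_\omega(a\mid W)=f_\omega(W\cup\{a\})-f_\omega(W)$. Clearly,
$0\le f_\omega(a\mid W)\le L\max_i\omega_{ia}$. A \emph{committee} is a set
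of exactly $K$ alternatives. Every partial assignment to a committee
extends to an assignment of all the agents.

\begin{definition}
In the problem $\alpha$-\textsc{SU-Monroe} we are given the rankings, the
values of $\alpha$, and a number $K\le m$ that divides $n$. The task is to
find a committee $W$ that maximizes $f_u(W)$. We denote the maximum by
$\OPT$.
\end{definition}

The value $f_\omega(W)$ is the optimum of a transportation problem. Hence
it can be computed in polynomial time and, by duality,
\begin{equation}\label{eq:dual}
 f_u(W)=\min\Big\{\sum_{i\in N}\pi_i+L\sum_{a\in W}v_a \;:\;
 \pi,v\ge0,\ \ \pi_i+v_a\ge u_{ia}\ \ (i\in N,\ a\in W)\Big\}.
\end{equation}
Since $u_{ia}\le1$, a minimizer has $\pi_i\le1$ for all $i$. We use two
further results.

\begin{proposition}[Shapley~\cite{shapley}; see also~\cite{sfs}]
\label{prop:submod}
For nonnegative $\omega$, the function $f_\omega$ is monotone and
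submodular. For fixed $W$, the largest weight of a partial assignment to
$W$ that uses only agents from $S$ is a monotone submodular function of
$S\subseteq N$.
\end{proposition}

\begin{proposition}[Skowron et al.~\cite{sfs}, analysis of Algorithm~A]
\label{prop:greedy}
For $K\ge3$, a deterministic polynomial-time algorithm finds a committee
and an assignment with total Borda satisfaction at least
$n(m-1)\big(1-\frac{K-1}{2(m-1)}-\frac{H_K}{K}\big)$, where
$H_K=\sum_{j=1}^K 1/j$.
\end{proposition}

\noindent\textbf{The relaxation.}\quad
A \emph{fractional solution} is a pair $(x,y)$ such that, for all $i\in N$
and $a\in A$,
\begin{equation}\label{eq:basic}
 0\le x_{ia}\le y_a\le1,\qquad \sum_{b\in A}x_{ib}=1,\qquad
 \sum_{j\in N}x_{ja}=Ly_a .
\end{equation}
These constraints imply $\sum_a y_a=K$. Let $\Omega$ be the set of weight
matrices whose entries are multiples of $1/m$ in $[0,3]$. The polytope
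$\calP$ consists of the fractional solutions that satisfy
\begin{equation}\label{eq:cut}
 \ip{\omega}{x}\le f_\omega(W)+\sum_{a\in A}y_a\,f_\omega(a\mid W)
 \qquad\text{for all }\omega\in\Omega,\ W\subseteq A .
\end{equation}
We write $\LP=\max\{\ip{u}{x}:(x,y)\in\calP\}$. If $y$ is the indicator
vector of a committee $C$, and $x$ is that of an assignment of all the
agents to $C$, then Proposition~\ref{prop:submod} gives
\[
 \ip{\omega}{x}\le f_\omega(W\cup C)\le
 f_\omega(W)+\sum_{a\in C}f_\omega(a\mid W).
\]
Thus $(x,y)\in\calP$, and so $\LP\ge\OPT$.

\medskip\noindent\textbf{Computational issues.}\quad
A \emph{separation oracle} for a polytope takes a rational point and either
confirms membership or returns a violated defining inequality. Given such
an oracle, the ellipsoid method finds a point of the polytope or reports
that it is empty. The method is deterministic, and its number of steps is
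polynomial in the dimension and in the largest encoding length of a
defining inequality~\cite[Theorem~6.4.1]{gls}. Each inequality
in~\eqref{eq:cut} has polynomial encoding length. We will not need a
complete separation oracle for~$\calP$.

\section{Limits of the Relaxation}\label{sec:gap}

We begin with the negative result, which shows what ratio one can hope
for. As in the usual gap examples for coverage problems (see,
e.g.,~\cite{fss}), most agents correspond to pairs of alternatives.

\begin{theorem}\label{thm:gap}
For the Borda scoring function there are instances with arbitrarily large
$K$ in which $\OPT<0.906\cdot\LP$.
\end{theorem}

\begin{proof}
For a large integer $c$, let $m=50c^2$, $K=23c^2$, and $L=2c-1$. Fix a
reference ranking of the alternatives and split its last $30c^2$ positions
into $15c$ consecutive blocks of size $2c$. There are $8c^2L$ agents who
submit the reference ranking. In addition, for each pair of alternatives
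from a common block, one agent moves this pair to the top and leaves the
order of the others unchanged. Each block contributes $cL$ agents, so
$n=KL=(46+o(1))c^3$.

\emph{A fractional solution.} For each of the first $8c^2$ alternatives
$a$, set $y_a=1$ and let $S_a$ be a group of $L$ reference agents, these
groups being disjoint. For each $a$ in a block, set $y_a=1/2$ and let $S_a$
consist of the $L$ agents who moved $a$. Put $x_{ia}=y_a$ for $i\in S_a$,
and set all other variables to zero. Then~\eqref{eq:basic} holds and
\[
 \ip{u}{x}=n-\frac{L(8c^2)^2}{2m}-o(c^3)=(44.72+o(1))c^3 .
\]

To verify~\eqref{eq:cut}, fix $\omega$ and $W$. Let $\Gamma(S)$ be the
largest weight of a partial assignment of agents from $S$ to $W$. Order the
agents by nonincreasing
$\sigma_i=\sum_{a\in W}x_{ia}\in\{0,\frac12,1\}$, and let $\Delta_i$ be the
increase of $\Gamma$ when $i$ is added to the set of her predecessors. Thus
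$\sum_i\Delta_i=f_\omega(W)$. If $a\notin W$ and $y_a>0$, then we may assign
all of $S_a$ to $a$. By the submodularity of $\Gamma$,
\[
 f_\omega(a\mid W)\ge\sum_{i\in S_a}\omega_{ia}+\Gamma(N\setminus S_a)-\Gamma(N)
 \ge\sum_{i\in S_a}(\omega_{ia}-\Delta_i).
\]
Multiplying by $y_a$ and summing, we get
\begin{equation}\label{eq:outside}
 \sum_{a\notin W}\sum_i\omega_{ia}x_{ia}\le
 \sum_a y_af_\omega(a\mid W)+\sum_i(1-\sigma_i)\Delta_i .
\end{equation}
Now consider two partial assignments to $W$. The first sends each agent $i$
with $\sigma_i\ge\frac12$ to the first $a\in W$, in the reference ranking,
such that $i\in S_a$. The second sends each agent with $\sigma_i=1$ to the
last such $a$. Both respect the capacities, because $|S_a|=L$, and their
average is the restriction of $x$ to $W$. Hence
\[
 \sum_{a\in W}\sum_i\omega_{ia}x_{ia}\le
 \tfrac12\Gamma(\{i:\sigma_i\ge\tfrac12\})+\tfrac12\Gamma(\{i:\sigma_i=1\})
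 =\sum_i\sigma_i\Delta_i .
\]
Adding this to~\eqref{eq:outside} gives~\eqref{eq:cut}.

\emph{Integral solutions.} Take a committee with $e$ members among the
first $20c^2$ alternatives and $e_b$ members in block $b$, together with an
assignment of all the agents. Call $1-u_{ia}$ the loss of an agent $i$
assigned to $a$. An agent who did not move $a$ ranks it no better than the
reference ranking does. So the first $e$ members cause a total loss of at
least $\frac Lm\binom e2$. The members from block $b$ represent $Le_b$
agents, but only $Le_b-\binom{e_b}2$ agents moved any of them. Thus at least
$\binom{e_b}2$ of their agents lose at least
$\delta_b=\frac25+\frac{b-1}{25c}$ each. Since $e+\sum_be_b=K$, the
Cauchy--Schwarz inequality shows that the total loss is at least
\[
 \frac{Le^2}{2m}+\sum_b\frac{\delta_be_b^2}{2}-O(c^2)
 \ge\frac{K^2}{2\big(m/L+\sum_b1/\delta_b\big)}-O(c^2)
 =\Big(\frac{529}{50(1+\ln 2.5)}+o(1)\Big)c^3 .
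\]
The last fraction exceeds $5.52$. Therefore $\OPT\le(40.48+o(1))c^3$, and
it remains to note that $40.48/44.72<0.9052$.
\end{proof}

\section{An Algorithm for the Utilitarian, Satisfaction-Based Case}
\label{sec:alg}

Small committees can be found by enumeration, and
Proposition~\ref{prop:greedy} suffices when $K$ is large and $m>6K$. We
therefore make the following assumptions in
Sections~\ref{sec:plans}--\ref{sec:round}. The scoring function is
Borda-dominating, $K\le m\le 6K$, and $K\ge K_0$ for a sufficiently large
absolute constant $K_0$. Further, $(x,y)$ is a fixed rational fractional
solution. It satisfies~\eqref{eq:basic}, but it may violate~\eqref{eq:cut}.
We put
\[
 \gamma=5\cdot10^{-5},\qquad \theta=1-1/K,
\]
and let $R$ be the largest integer with $\theta^R\ge1/10$. Note that
$R\le3K$.

\subsection{A Plan for a Single Agent}\label{sec:plans}

Imagine a sequence of lotteries, each of which draws alternative $a$ with
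probability $y_a/K$. Every alternative has a \emph{mode}
$t\in\{0,1,\dots,R\}\cup\{*\}$. In a numerical mode $t$, it is elected if it
is drawn in one of the last $t$ lotteries. In mode $*$, it is elected
outright. Define
\[
 z_a(t)=1-(1-y_a/K)^t,\quad h(t)=1-\theta^t\quad(0\le t\le R),
 \qquad z_a(*)=1,\quad h(*)=h(R),
\]
and $\ell_a(t)=z_a(t)-y_ah(t)$. Here $z_a(t)$ is the probability that $a$ is
elected. One should think of $h(t)$ as the share of its fractional agents
that $a$ keeps, and of $L\ell_a(t)$ as its expected spare capacity. We always
have $0\le h(t)\le 9/10$. Also $\ell_a(t)\ge0$, because $1-(1-y/K)^t$ is
concave in $y\in[0,1]$ and takes the values $0$ and $h(t)$ at the endpoints.

A \emph{plan} gives each alternative $a$ a probability distribution over
the modes. We write $z_a$, $h_a$, and $\ell_a$ for the resulting
expectations of $z_a(t)$, $h(t)$, and $\ell_a(t)$, and we require that
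$\sum_az_a=K$. We want a plan whose spare capacity is attractive to a given
agent. The analysis uses the function
\[
 w_r(y)=1-r^y-(1-r)y .
\]

\begin{lemma}\label{lem:w}
For $r\in[\frac1{10},1]$ and $y\in[0,1]$ we have $w_r(y)\le\frac{1-r}{22r}$.
\end{lemma}

\begin{proof}
The case $r=1$ is trivial, so let $s=\sqrt r=e^{-\phi}$ with $\phi>0$. The
function $w_r$ is concave, $w_r(\frac12)=(1-s)^2/2$, and
$w_r'(\frac12)=-2s(\sinh\phi-\phi)\le0$. Its maximum is therefore attained
in $[0,\frac12]$, where $w_r''\le-4\phi^2s$. Comparing power series gives
$\frac{\sinh\phi}{\phi}-1\le\frac{\cosh\phi-1}{3}=\frac{(1-s)^2}{6s}$. By
Taylor's theorem,
\[
 \max_y w_r(y)\le w_r(\tfrac12)+\frac{w_r'(\frac12)^2}{8\phi^2s}
 \le\frac{(1-s)^2}{2}+\frac{(1-s)^4}{72s}.
\]
The right-hand side is at most $(1-s^2)/(22s^2)$ if and only if
\[
 11s^4+363s^3-363s^2+25s+36\ge0 .
\]
With $\eta=s-0.6\ge-0.3$, this polynomial equals
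\[
 0.1536-9.056\eta+(314.16+389.4\eta+11\eta^2)\eta^2
 \ \ge\ 0.1536-9.056\eta+197\eta^2 .
\]
The last quadratic has a negative discriminant, so it is positive.
\end{proof}

\begin{lemma}\label{lem:plan}
For each agent $j$, one can compute in polynomial time a plan such that
\[
 \sum_a\ell_a(1-u_{ja})\le\big(\tfrac1{10}-\gamma\big)K .
\]
\end{lemma}

\begin{proof}
Let $d_a=\pos_j(a)/m$. We choose a plan that minimizes $\sum_ad_a\ell_a$.
This is a linear program of polynomial size. It is feasible, because using
mode $0$ everywhere gives $\sum_az_a=0$, while using mode $*$ everywhere
gives $\sum_az_a=m\ge K$. Dualize the constraint $\sum_az_a=\sum_ay_a$ with
a multiplier $\lambda$. By strong duality and~\eqref{eq:u}, it is enough to
show that for every real $\lambda$,
\begin{equation}\label{eq:lagr}
 \sum_a\min_t c_a(t)\le-\gamma K,\qquad\text{where}\quad
 c_a(t)=d_a\ell_a(t)+\lambda\big(y_a-z_a(t)\big)-\frac{y_a}{10}.
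\end{equation}
If $\lambda\le\frac1{20}$, then mode $0$ gives the sum
$(\lambda-\frac1{10})K\le-K/20$. Our argument for $\lambda=1$ will use only
mode $*$, and $c_a(*)$ is nonincreasing in $\lambda$. Thus we may assume that
$\lambda\in[\frac1{20},1]$.

\emph{Bounds for one alternative.} If $d_a\le\lambda$, we use mode $*$.
Since $h(*)\ge\frac9{10}-\frac1K$,
\begin{equation}\label{eq:top}
 c_a(*)\le d_a-\lambda+\big(\lambda-\tfrac1{10}-\tfrac9{10}d_a\big)^++\tfrac1K .
\end{equation}
If $d_a=\lambda+D$ with $D>0$, we pick a number $r\in[\frac1{10},1]$ and use
the largest $t$ with $\theta^t\ge r$. Then $t\le R$ and
$h(t)\ge1-r-\frac1K$. Bernoulli's inequality $\theta^{y_a}\le1-y_a/K$ gives
$z_a(t)\le1-r^{y_a}$. Hence
\begin{equation}\label{eq:bottom}
 c_a(t)=Dz_a(t)-d_ay_ah(t)+\big(\lambda-\tfrac1{10}\big)y_a
 \le Dw_r(y_a)+\big(\lambda r-\tfrac1{10}\big)y_a+\tfrac1K .
\end{equation}

Below we choose $r$ as a function of $\lambda$ and $D$, and obtain a bound
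$\min_tc_a(t)\le\psi(d_a)+\frac1K$ in which $\psi$ does not depend on $y_a$.
The function $\psi$ will consist of at most three pieces, each bounded and
Lipschitz with absolute constants. The numbers $d_a$ are
$\frac1m,\frac2m,\dots,1$ in some order, and $m\le6K$. So the sum
in~\eqref{eq:lagr} is at most $m\int_0^1\psi+O(1)$. As $m\ge K\ge K_0$, it
suffices to achieve
\begin{equation}\label{eq:goal}
 \int_0^1\psi\le-8\cdot10^{-5}.
\end{equation}
On $[0,\lambda]$ we always take $\psi$ from~\eqref{eq:top}, so that
\[
 \int_0^\lambda\psi=-\frac{\lambda^2}2+
 \frac59\Big(\big(\lambda-\tfrac1{10}\big)^+\Big)^2 .
\]
If $\lambda\le\frac1{10}$, then the choice $r=1$ allows $\psi=0$ on
$(\lambda,1]$, and the integral is at most $-1/800$. From now on, let
$\lambda\ge\frac1{10}$.

\emph{The basic choice.} Take $r=1/(10\lambda)$. By~\eqref{eq:bottom} and
Lemma~\ref{lem:w}, we may set $\psi(\lambda+D)=D(10\lambda-1)/22$. Then
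$\int_0^1\psi$ equals
\[
 G(\lambda)=\frac{(1-\lambda)^2}{18}-\frac1{20}
 +\frac{(10\lambda-1)(1-\lambda)^2}{44}
 =\frac{(13+90\lambda)(1-\lambda)^2}{396}-\frac1{20}.
\]
On $[\frac1{10},1]$, the function $G$ increases up to $32/135$ and decreases
afterwards. Moreover,
\[
 G(\tfrac3{16})<-0.00019,\qquad G(\tfrac{32}{135})<0.00047,\qquad
 G(\tfrac3{10})<-0.0005 .
\]
This proves~\eqref{eq:goal} unless $\lambda\in[\frac3{16},\frac3{10}]$. In
that range, it is enough to lower the integral by $0.00055$.

\emph{The remaining range.} Let $\lambda\in[\frac3{16},\frac3{10}]$. We keep
the basic choice for $D>\frac14$. For $D\le\frac14$ we instead take
$r=3/(40\lambda)\in[\frac14,\frac25]$. By~\eqref{eq:bottom}, we may then set
$\psi(\lambda+D)$ to
\[
 \Psi(D,r)=\max_{0\le y\le1}\big(Dw_r(y)-y/40\big).
\]
Writing $Z(r)=\int_0^{1/4}\Psi(D,r)\,dD$, we see that the integral drops by
\begin{equation}\label{eq:saving}
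 \frac{10\lambda-1}{704}-Z(r)=\frac3{2816\,r}-\frac1{704}-Z(r)
 \ge\frac{0.001065}{r}-0.001421-Z(r).
\end{equation}
The function $\Psi$ is convex in $D$, and $\Psi(0,r)=0$. The trapezoid rule
with nodes $0,\frac1{10},\frac14$ thus gives
$Z(r)\le\frac18\Psi(\frac1{10},r)+\frac3{40}\Psi(\frac14,r)$. Maximizing over
all real $y$, we obtain
\[
 \Psi(D,r)\le D(1-b+b\ln b),\qquad\text{where}\quad
 b=\frac{1-r+1/(40D)}{\ln(1/r)} .
\]
Six evaluations of this formula give the following upper bounds.
\[
\begin{array}{c|ccc}
 r & 1/4 & 3/10 & 2/5\\ \hline
 \Psi(1/10,r) & 0.0044 & 0.0025 & 0.0003\\
 \Psi(1/4,r)  & 0.0218 & 0.0160 & 0.0076\\
 Z(r)         & 0.00220 & 0.00152 & 0.00062
\end{array}
\]
For $y\in[0,1]$, the value $w_r(y)$ is convex in $r$, and hence so are $\Psi$
and $Z$. It follows that $Z(r)\le0.0056-0.0136r$ on $[\frac14,\frac3{10}]$ and
$Z(r)\le0.00422-0.009r$ on $[\frac3{10},\frac25]$. By the inequality of
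arithmetic and geometric means, on these two intervals the
drop~\eqref{eq:saving} is at least
\begin{align*}
 2\sqrt{0.001065\cdot0.0136}-0.001421-0.0056&>0.00058,\\
 2\sqrt{0.001065\cdot0.009}-0.001421-0.00422&>0.00055,
\end{align*}
respectively. This proves~\eqref{eq:goal} in all cases.
\end{proof}

\subsection{Combining the Plans}\label{sec:mix}

Different agents want different plans. The weight that an agent's plan
deserves depends on how much spare capacity she needs, and this in turn
depends on the weights. The resulting conditions are linear, and a
stationary distribution satisfies them.

\begin{lemma}\label{lem:mix}
One can compute in polynomial time a plan and numbers
$g_{ia}\in[0,10/K]$, with $\sum_ag_{ia}=1$ for every agent $i$, such that the
following holds. If $\rho_i=1-\sum_ah_ax_{ia}$ and
$\tilde x_{ia}=h_ax_{ia}+\rho_ig_{ia}$, then
\begin{align}
 \sum_i\rho_ig_{ia}&=L\ell_a\quad\text{for every }a\in A,\label{eq:balance}\\
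 \ip{u}{\tilde x}&\ge\tfrac9{10}\ip{u}{x}+\gamma n.\label{eq:value}
\end{align}
\end{lemma}

\begin{proof}
Let $h^j_a$ and $\ell^j_a$ refer to the plan that Lemma~\ref{lem:plan} gives
for agent $j$. Put
\[
 \Lambda_j=\sum_a\ell^j_a=\sum_ay_a(1-h^j_a)\ge\frac K{10},\qquad
 Q_{ji}=\sum_ax_{ia}(1-h^j_a).
\]
By~\eqref{eq:basic}, $\sum_iQ_{ji}=L\Lambda_j$, so the matrix
$(Q_{ji}/(L\Lambda_j))_{j,i}$ is stochastic. Compute a stationary distribution
$\nu$ of this matrix, and let $\mu$ be the probability vector with $\mu_j$
proportional to $\nu_j/\Lambda_j$. Then $\sum_j\mu_jQ_{ji}=\mu_iL\Lambda_i$ for
every $i$.

Our plan is the average of the agents' plans with weights $\mu$, and we set
$g_{ia}=\ell^i_a/\Lambda_i$. These numbers lie in $[0,10/K]$ and sum to one
over $a$. We have $\rho_i=\sum_j\mu_jQ_{ji}=\mu_iL\Lambda_i$. Thus
$\rho_ig_{ia}=L\mu_i\ell^i_a$, which gives~\eqref{eq:balance}. Finally,
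$\sum_a\tilde x_{ia}=1$ and $h_a\le\frac9{10}$, so
\begin{align*}
 n-\ip{u}{\tilde x}
 &=\sum_{i,a}h_ax_{ia}(1-u_{ia})+L\sum_i\mu_i\sum_a\ell^i_a(1-u_{ia})\\
 &\le\tfrac9{10}\big(n-\ip{u}{x}\big)+\big(\tfrac1{10}-\gamma\big)n .
\end{align*}
This is~\eqref{eq:value}.
\end{proof}

From now on, $z_a$, $h_a$, $\ell_a$, $g$, $\rho$, and $\tilde x$ refer to
Lemma~\ref{lem:mix}. It remains to find a committee whose value is nearly
$\ip{u}{\tilde x}$.

\subsection{Certifying the Quality of a Committee}\label{sec:tests}

By~\eqref{eq:dual}, a lower bound on $f_u(W)$ must hold against all dual
prices. Because the numbers $g_{ia}$ are small, it will be enough to
consider prices that are generated by constantly many agents.

Let $k=5\cdot10^6$. A \emph{test} is a pair $(J,p)$, where
$J=(j_1,\dots,j_k)\in N^k$ and $p\in\{\frac1k,\frac2k,\dots,1\}^k$. There are
polynomially many tests. With each test we associate
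\[
 v_a=\max_{1\le l\le k}(u_{j_la}-p_l)\in[-1,1],\qquad
 \pi_i=\sum_ag_{ia}(u_{ia}-v_a)\in[-1,2],
\]
and the matrix $\omega\in\Omega$ obtained by rounding each number
$(u_{ia}-\pi_i-v_a)^+$ down to a multiple of $1/m$. The \emph{score} of a
set $W\subseteq A$ in this test is
\[
 V_{J,p}(W)=\sum_i\pi_i+L\sum_{a\in W}v_a+f_\omega(W).
\]
We write $\E_J$ for the average over all $J\in N^k$.

\begin{lemma}\label{lem:tests}
Every set $W\subseteq A$ satisfies
$f_u(W)\ge\E_J\min_pV_{J,p}(W)-\gamma n/2$.
\end{lemma}

\begin{proof}
Let $(\pi^*,v^*)$ attain the minimum in~\eqref{eq:dual}. Given $J$, choose
$p$ so that $\pi^*_{j_l}\le p_l\le\pi^*_{j_l}+\frac1k$ for all $l$. Dual
feasibility gives $v_a\le v^*_a$ for every $a\in W$.

Take a partial assignment $\Phi$ that attains $f_\omega(W)$ and uses only
pairs of positive weight, and let $n_a\le L$ be the number of agents that it
assigns to $a$. On the pairs of $\Phi$ we have
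$\omega_{ia}\le u_{ia}-\pi_i-v_a$ and $u_{ia}\le\pi^*_i+v^*_a$. Therefore
\begin{align*}
 V_{J,p}(W)&\le\sum_{i\text{ assigned}}u_{i\Phi(i)}
 +\sum_{i\text{ unassigned}}\pi_i+\sum_{a\in W}(L-n_a)v_a\\
 &\le f_u(W)+\sum_i(\pi_i-\pi^*_i)^+ .
\end{align*}
To bound the last sum, put $\xi_{ia}=u_{ia}-\pi^*_i\in[-1,1]$. Since
$v_a\ge\max_l\xi_{j_la}-\frac1k$ for all $a\in A$,
\[
 (\pi_i-\pi^*_i)^+\le\frac1k+\frac{10}K\sum_a
 \big(\xi_{ia}-\max_l\xi_{j_la}\big)^+ .
\]
Fix $a$, and draw $i,j_1,\dots,j_k$ independently and uniformly from $N$. By
symmetry, $\xi_{ia}$ is strictly larger than all the $\xi_{j_la}$ with
probability at most $1/(k+1)$. Using $m\le6K$, we conclude that
\[
 \E_J\sum_i(\pi_i-\pi^*_i)^+\le\frac nk+\frac{10m}{K}\cdot\frac{2n}{k+1}
 \le\frac{121n}k\le\frac{\gamma n}2 . \qedhere
\]
\end{proof}

\subsection{Deterministic Rounding}\label{sec:round}

We now run the lotteries of Section~\ref{sec:plans}, choosing their outcomes
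so as to keep the test scores high.

\begin{lemma}\label{lem:round}
Under the assumptions of this section, there is a deterministic
polynomial-time procedure that, given $(x,y)$, returns either an
inequality~\eqref{eq:cut} that $(x,y)$ violates or a committee $C$ with
$f_u(C)\ge\frac9{10}\ip{u}{x}+1$.
\end{lemma}

\begin{proof}
We first describe a random process with two phases. The first phase has $m$
steps. Each step draws the mode $t_a$ of one alternative $a$, independently,
from the plan of Lemma~\ref{lem:mix}. We then set $W=\{a:t_a=*\}$, and from
this point on we read $*$ as the number $R$ in comparisons. The second phase
has steps $q=R,R-1,\dots,1$. In step $q$, the set of \emph{active}
alternatives is $B_q=\{a:t_a\ge q\}$. We draw one alternative, choosing each
$a\in A$ with probability $y_a/K$, and add it to $W$ if it is active. The
active set only grows, so $W\subseteq B_q$ throughout step $q$.

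\emph{Estimators.} Let $\zeta_a$ be the probability that $a$ belongs to the
final set $W$, given the outcomes so far. In the first phase it equals $z_a$
before $t_a$ is drawn and $z_a(t_a)$ afterwards. When $q$ steps of the second
phase remain, it equals $1$ if $a\in W$, and $1-(1-y_a/K)^{\min(t_a,q)}$
otherwise.

Fix a test, with its $v$, $\pi$, and $\omega$, and let
$X_a=\sum_i\omega_{ia}x_{ia}$. In the first phase, let $F$ be the conditional
expectation of $\sum_ah(t_a)X_a$. When $q$ steps of the second phase remain,
let
\[
 F=\theta^qf_\omega(W)+\sum_a\big(1-\theta^{\min(t_a,q)}\big)X_a .
\]
Passing from the first definition to the second adds
$\theta^Rf_\omega(W)\ge0$. Define
\[
 U_{J,p}=\sum_i\pi_i+L\sum_a\zeta_av_a+F,\qquad U_0=-L\sum_a\zeta_a .
\]
All these quantities can be computed exactly in polynomial time. At the end
of the process, $U_{J,p}=V_{J,p}(W)$ and $U_0=-L|W|$. At the start, $U_0=-LK$.
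Also at the start, since $\omega_{ia}\ge u_{ia}-\pi_i-v_a-\frac1m$, we have
\begin{align}
 U_{J,p}&\ge\sum_i\pi_i+L\sum_az_av_a
   +\sum_{i,a}h_ax_{ia}(u_{ia}-\pi_i-v_a)-\frac nm\notag\\
 &=\sum_{i,a}h_ax_{ia}u_{ia}+\sum_i\rho_i\pi_i+L\sum_a\ell_av_a-\frac nm
  \ =\ \ip{u}{\tilde x}-\frac nm .\label{eq:start}
\end{align}
The last equality follows from the definition of $\pi_i$
and~\eqref{eq:balance}.

\emph{Expected changes.} Before step $q$ of the second phase we check, for
every test, whether
\begin{equation}\label{eq:check}
 \sum_{a\in B_q}X_a\le f_\omega(W)+\sum_{a\in B_q}y_af_\omega(a\mid W).
\end{equation}
Because $W\subseteq B_q$, this is inequality~\eqref{eq:cut} for $W$ and the
matrix obtained from $\omega$ by zeroing the columns outside $B_q$. If it
fails, we return it and stop. Otherwise, the set $W'$ after the step
satisfies
\[
 \E f_\omega(W')=f_\omega(W)+\frac1K\sum_{a\in B_q}y_af_\omega(a\mid W)
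 \ge\theta f_\omega(W)+\frac1K\sum_{a\in B_q}X_a .
\]
The change of $F$ in this step is
\begin{equation}\label{eq:change}
 \theta^{q-1}\Big(f_\omega(W')-\theta f_\omega(W)
 -\frac1K\sum_{a\in B_q}X_a\Big),
\end{equation}
so its expectation is nonnegative. The numbers $\zeta_a$, and $F$ in the
first phase, are conditional expectations and have zero expected change.
Thus in every step, every estimator has nonnegative expected change.

Each change is $O(L)$ in absolute value. Indeed, $X_a\le3L$,
$\sum_aX_a\le3n$, $f_\omega(W)\le3n$, and $f_\omega(a\mid W)\le3L$. So $F$
changes by at most $3L$ in a step of the first phase and,
by~\eqref{eq:change}, by at most $9L$ in a step of the second. Further, in
each step one $\zeta_a$ changes by at most $1$, and every other $\zeta_b$
changes by at most $y_b/K$. These changes add up to at most $2$.

\emph{Choosing the outcomes.} The \emph{centered change} of an estimator in
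a step is its change minus its expected change, given the preceding
outcomes. Let $M_0$ and $M_{J,p}$ be the sums of the centered changes of $U_0$
and $U_{J,p}$ so far, and put
\[
 \Xi=M_0^2+\E_J\sum_pM_{J,p}^2 .
\]
Centered changes have mean zero and size $O(L)$, and $p$ takes only
$k^k=O(1)$ values. Hence the expected increase of $\Xi$ in a step is
$O(L^2)$. In each step, our procedure examines all outcomes of positive
probability, of which there are $O(K)$, and takes one that minimizes $\Xi$.
There are $m+R\le9K$ steps, so at the end $\Xi=O(KL^2)$. Consequently, both
$|M_0|$ and $\E_J\max_p|M_{J,p}|$ are at most $\sqrt\Xi=O(n/\sqrt K)$.

The final value of each estimator is at least its initial value plus the sum
of its centered changes. Applying this to $U_0$, and to $U_{J,p}$
with~\eqref{eq:start}, we obtain
\[
 |W|\le K+O(\sqrt K),\qquad
 \E_J\min_pV_{J,p}(W)\ge\ip{u}{\tilde x}-O(n/\sqrt K).
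\]
We turn $W$ into a committee $C$ by adding or removing arbitrary
alternatives. An addition does not decrease $f_u$, and a removal decreases it
by at most $L$. By Lemma~\ref{lem:tests} and~\eqref{eq:value},
\[
 f_u(C)\ge\tfrac9{10}\ip{u}{x}+\gamma n/2-O(n/\sqrt K).
\]
Since $n\ge K\ge K_0$, this is at least $\frac9{10}\ip{u}{x}+1$.
\end{proof}

\subsection{The Complete Algorithm}

Figure~\ref{fig:alg} puts the pieces together. For an integer $\tau$, we
write $\calP_\tau=\{(x,y)\in\calP:\ip{u}{x}\ge\tau\}$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}\small
\begin{enumerate}
\item If $K<K_0$, try all committees and return a best one.
\item If $m>6K$, return the committee from Proposition~\ref{prop:greedy}.
\item For $\tau=0,1,\dots,n$, run the ellipsoid method on $\calP_\tau$.
  Handle each point $(x,y)$ that it queries or outputs as follows.
  \begin{enumerate}
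  \item If the point violates~\eqref{eq:basic} or $\ip{u}{x}\ge\tau$, answer
    with a violated constraint.
  \item Otherwise apply Lemma~\ref{lem:round}. If it gives an inequality,
    answer with that inequality. If it gives a committee, record the
    committee and end the run for this $\tau$.
  \end{enumerate}
\item Return a best recorded committee, with an optimal assignment to it.
\end{enumerate}
\end{minipage}}
\caption{The algorithm for $\alpha$-\textsc{SU-Monroe}.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time $\frac9{10}$-approximation
algorithm for $\alpha$-\textsc{SU-Monroe} (with $K$ dividing $n$) for
Borda-dominating scoring functions $\alpha$, and in particular for the Borda
function. If $K$ is at least an absolute constant $K_0$, then the committee
that it returns has value at least $\frac9{10}\LP$.
\end{theorem}

\begin{proof}
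Consider the algorithm in Figure~\ref{fig:alg}. Step~1 is exact and takes
polynomial time, so assume that $K\ge K_0$. We may take $K_0$ large enough
that $H_K/K\le\frac1{60}$. Since $\alpha$ is Borda-dominating, a committee
returned in Step~2 has value at least
$n(1-\frac1{12}-\frac1{60})=\frac9{10}n\ge\frac9{10}\LP$.

In Step~3, every answer given before a committee is recorded is a correct
answer of a separation oracle for $\calP_\tau$. Each run therefore takes
polynomial time. Consider the run with $\tau=\lfloor\LP\rfloor$. Here
$\calP_\tau$ is nonempty, so the run cannot report emptiness. A point of
$\calP_\tau$ violates no inequality~\eqref{eq:cut}, so on such a point
Lemma~\ref{lem:round} must give a committee. Hence this run records a
committee $C$, obtained from some point with $\ip{u}{x}\ge\tau$, and
\[
 f_u(C)\ge\tfrac9{10}\lfloor\LP\rfloor+1\ge\tfrac9{10}\LP
 \ge\tfrac9{10}\OPT . \qedhere
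\]
\end{proof}

\section{Summary}

We have shown that, when $K$ divides $n$, nine tenths of the optimal Borda
satisfaction under the Monroe rule can be secured deterministically in
polynomial time. For large committees, the worst-case ratio $\OPT/\LP$ of our
relaxation lies between $0.9$ and $0.906$. Table~\ref{tab:summary} compares
the new guarantee with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Method & Ratio & Deterministic & Reference\\ \hline
Greedy marginal improvement & $1-1/e$ & yes & \cite{sfs}\\
Greedy and uniform sampling & $0.715-\epsilon$ & no & \cite{sfs}\\
Greedy and continuous greedy & $3/4-\epsilon$ & no &
  follows from \cite{sfs,fns,fss}\\
Rounding with mixed plans & $9/10$ & yes & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\caption{Polynomial-time guarantees for the utilitarian Monroe rule with
Borda satisfaction.}\label{tab:summary}
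\end{table}

Our work leaves two questions. First, the constants $k$ and $K_0$ make the
algorithm unusable in practice, and it would be valuable to reach a similar
ratio with a fast method. Second, Theorem~\ref{thm:gap} limits only our
relaxation, and we have not determined the best ratio achievable in
polynomial time. The elections in that theorem are built from graphs, which
suggests trying semidefinite relaxations next.

\end{document}
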